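# Simplex Probing: Certified Robustness within a Constant Factor for Networks with Structured Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify models that output sets, images or embeddings, but its certificates can exceed the effect of the best attack by a factor of $\sqrt k$ on $k$-dimensional inputs. We show that the worst-case expected change in the output of *any* model run on Gaussian-noised inputs can be determined in polynomial time, up to a constant factor and a small additive error. The output distance need only have negative type, as the Jaccard, total variation, perceptual and angular distances do. Our procedure, *simplex probing*, makes $\tilde O(k^2)$ black-box evaluations at fixed accuracy and returns a certificate together with a matching attack. For $\ell_2$ perturbations that are small relative to the noise, we also find the best factor achievable in polynomial time. It is
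$$C_*=\max_{t>0}\frac{1-\cos t}{1-e^{-t^2/2}}\approx2.0157,$$
and every smaller factor is NP-hard. Some condition on the distance is necessary: under the Hausdorff distance, every $n$-query certificate loses a factor $\Omega(\sqrt{k/\log n})$.

## 1 Introduction

A certificate bounds the damage an adversary can do from above, and an attack bounds it from below. The robustness of a model is known only when the two are close. Exact verification is NP-complete for ReLU networks [1], so scalable defenses such as randomized smoothing [2, 3] settle for the upper bound. Kumar and Goldstein [4] extended smoothing to functions $f:\mathbb R^k\to(M,d)$ with values in a metric space. Their *center smoothing* returns the center of a small ball holding half of the noisy outputs. They used it to certify face detectors, generative models and image reconstruction networks.

The center smoothing certificate is a multiple of the radius of a ball that holds most of the noisy outputs. It therefore measures how far the noise moves the output. But noise acts in all $k$ directions at once, while an adversary must choose one. For the identity map with Euclidean distance and noise level $\sigma$, the certificate has order $\sigma\sqrt k$, although a perturbation of size $\epsilon_1$ moves the output by only $\epsilon_1$. A user who receives a weak certificate cannot tell whether the model or the analysis is at fault.

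We ask whether the adversary's actual effect can be computed. For an input $x$, a set $K$ of allowed perturbations and $\delta\sim\mathcal N(0,\sigma^2I)$, define
$$\rho(v)=\mathbb E\,d\big(f(x+\delta),f(x+v+\delta)\big),\qquad \rho^*=\sup_{v\in K}\rho(v).$$
Maximizing $\rho$ is an expectation-over-transformation attack [5] on the noisy model. The same noise appears in both arguments, so $\rho$ can oscillate arbitrarily fast and have exponentially many local maxima. We nevertheless compute a number $\epsilon_2$ and a perturbation $\hat v\in K$ such that, with high probability,
$$\rho^*\le\epsilon_2\le C\,(\rho(\hat v)+\eta),$$
where $\eta$ is a chosen accuracy. Whenever the certificate is weak, it comes with an attack that explains why.

**Our contributions:** We make no assumption on $f$ beyond measurability.

- For every bounded distance of negative type, simplex probing achieves this guarantee for $\ell_2$ perturbations with an absolute constant $C$. It uses $\tilde O(k^2/\eta)$ evaluations and noise $\sigma\ge\epsilon_1\sqrt{2\ln(1/\eta)}$ (Theorem 2). The factor remains independent of $k$ at every fixed ratio $\epsilon_1/\sigma$. The method extends to $\ell_p$ balls with $p\ge2$ and to intersections of ellipsoids.
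- With more noise, a second algorithm achieves every factor above $C_*$ (Theorem 3). Every factor below $C_*$ is NP-hard. Factors below 2 are impossible with any bounded number of queries, under every nontrivial distance (Theorem 4).
- For general metrics, a loss of order $\sqrt k$ is unavoidable up to a logarithm (Theorem 5).

All the distances used in the experiments of [4] have negative type. To our knowledge, no earlier efficient certificate for structured outputs is guaranteed to be near the true sensitivity of every model.

**Related Work:** Besides center smoothing, there are certificates based on medians [6], trimmed means [7], clusters of outputs [8] and the cosine similarity of features [9]. These use only the distribution of the noisy outputs. Other certificates add the gradient of a smoothed scalar output [10, 11]. In this literature, a certificate is usually called tight if *some* model with the observed statistics attains it. Our guarantee concerns the model being queried.

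We borrow several tools. Second moments of smoothed gradients are used in [12, 13] to find the directions on which a function depends. Our gradient identity is from [14], and our log-determinant update follows work on bandit problems [15, 16]. Relaxing a vector to a covariance matrix is standard for quadratic maximization [17, 18], and enumeration over a top eigenspace appears in [19]. Our lower bounds use a reduction of Briët, Regev and Saket [20] and an extension theorem of Solecki [21].

## 2 Preliminaries and Notations

Write $X=x+\delta$ and $D(y,z)=d(f(y),f(z))$. The Euclidean norm is $|\cdot|$, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. We normalize $0\le d\le1$ and take $\eta,\alpha\in(0,1/2)$. Running times count real arithmetic operations and evaluations of $f$ and $d$.

**Distances.** A distance has *negative type* if it is the squared distance between feature vectors in a Hilbert space. In that case
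$$D(y,z)=\|\phi(y)-\phi(z)\|^2$$
for a map $\phi$ from $\mathbb R^k$ to a Hilbert space. We take the space to be separable and $\phi$ to be measurable. Our algorithms never need $\phi$, and $d$ need not satisfy the triangle inequality.

Squared error, cosine distance and the perceptual distance LPIPS have this form by definition. So does disagreement between labels, and hence any mixture of disagreements. Such mixtures include the Jaccard and angular distances [22] and $\ell_1$ distances, among them total variation for images. The $\ell_q$ distances with $1\le q\le2$ also qualify, and an unbounded $d$ can be replaced by $1-e^{-d/s}$ for any scale $s>0$ [23]. We assume negative type until Section 5.

**Consequences of a certificate.** The number $\rho^*$ bounds the transportation cost, under $d$, between the output distributions at $x$ and at $x+v$ for every $v\in K$. If $d$ is a pseudometric, the expected distance to any ground truth therefore changes by at most $\rho^*$. For example, the expected IoU of a noisy detector drops by at most $\rho^*$. If $d$ is jointly convex, as total variation is, Jensen's inequality gives $d(\bar f(x),\bar f(x+v))\le\rho^*$ for the deterministic model $\bar f(x)=\mathbb Ef(x+\delta)$. None of these statements requires reusing noise at prediction time.

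**Threat models.** Let $K$ be a symmetric convex body with norm $\|\cdot\|_K$ and Euclidean radius $r$. Let $\mathcal S$ be a compact convex set of positive semidefinite matrices of trace at most $r^2$ that contains $vv^\top$ for all $v\in K$. We assume that convex programs over $\mathcal S$ are efficiently solvable. Let $\tau\ge1$ satisfy
$$\mathbb E\|S^{1/2}Z\|_K\le\tau\qquad\text{for all }S\in\mathcal S,\quad Z\sim\mathcal N(0,I).$$
Standard Gaussian moment and maximum bounds give the following values.

| $K$ | Further constraints on $S$ | $\tau^2$ |
|---|---|---|
| $\ell_2$ ball of radius $\epsilon_1$ | none | $1$ |
| $\ell_p$ ball of radius $\epsilon_1$, $2\le p\le\infty$ | $\lVert\operatorname{diag}S\rVert_{p/2}\le\epsilon_1^2$ | $O(\min(p,\log 2k))$ |
| intersection of $m$ ellipsoids $v^\top E_iv\le1$ | $\langle E_i,S\rangle\le1$ | $O(\log 2m)$ |

### 2.1 Gaussian Smoothing

We use the noise to compare expectations at nearby inputs. Set
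$$\Lambda(v)=\exp\!\big(|v|\sqrt{2\ln(1/\eta)}/\sigma\big).$$
The next lemma follows from the usual likelihood-ratio argument for Gaussian noise (proof in Appendix A).

**Lemma 1.** *For every $v\in\mathbb R^k$:*

*(a) If $0\le u\le1$, then $\mathbb Eu(X+v)\le\Lambda(v)(\mathbb Eu(X)+\eta)$.*

*(b) If $F$ is a Lipschitz Hilbert-valued map whose image has diameter at most 1, then*
$$\mathbb E\|F(X+v)-F(X)\|^2\le\Lambda(v)\big(\mathbb E\|\partial_vF(X)\|^2+\eta\big).$$

*(c) For every integer $N\ge1$, $\rho(v)\le N^2\Lambda(v)(\rho(v/N)+\eta)$. If $d$ satisfies the triangle inequality, $N^2$ can be replaced by $N$.*

## 3 Simplex Probing

We first bound $\rho$ in all directions at once by a constant plus a quadratic form. The form is fitted to the output distances on a small random simplex.

A *probe of shape* $S\succ0$ works as follows. Put $R=\sqrt k\,S^{1/2}$. Independently draw $X$, a uniformly random orthonormal basis $o_1,\dots,o_k$, and a uniform point $o_0$ of the unit ball. Set $g_i=Ro_i$, and evaluate $f$ at $X$ and at $X+g_0,\dots,X+g_k$. Define the symmetric matrix $Q$ by
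$$g_i^\top Qg_j=\tfrac12\big[D(X,X+g_i)+D(X,X+g_j)-D(X+g_i,X+g_j)\big],\qquad 1\le i,j\le k.$$
Let $J$ be the linear map with $Jg_i=\phi(X+g_i)-\phi(X)$ for $1\le i\le k$. Then $v^\top Qv=\|Jv\|^2$, so $Q\succeq0$. Since $\sum_{i=1}^kg_ig_i^\top=kS$,
$$\langle Q,S\rangle=\frac1k\sum_{i=1}^kD(X,X+g_i)\le1.\tag{1}$$
The *score* of the probe is
$$c=D(X,X+g_0)+\langle Q,S\rangle+\eta\in[\eta,3].$$

**Theorem 1.** *Let $\sigma\ge r\sqrt{2\ln(1/\eta)}$. For every shape $S\succ0$ and every $v\in K$,*
$$\rho(v)\le3e\,\mathbb E\big[v^\top Qv+2c\big].$$

*Proof.* Let $F(y)=\mathbb E\phi(y+g_0)$. This is the average of a bounded function over an ellipsoid, so it is Lipschitz. Its image has diameter at most 1. By the divergence theorem, for almost every $y$,
$$\partial_vF(y)=k\,\mathbb E\big[\langle R^{-1}v,o_1\rangle\,\phi(y+Ro_1)\big].$$
We have $v=\sum_{i=1}^k\langle R^{-1}v,o_i\rangle g_i$ and $\mathbb Eo_i=0$, so $\mathbb E[Jv\mid X]=\partial_vF(X)$. Jensen's inequality gives
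$$\mathbb E\|\partial_vF(X)\|^2\le\mathbb E\,v^\top Qv,\qquad u(y):=\|\phi(y)-F(y)\|^2\le\mathbb E\,D(y,y+g_0)\le1.$$
Pass from $\phi(X)$ to $\phi(X+v)$ through $F(X)$ and $F(X+v)$. Since $\Lambda(v)\le e$, Lemma 1 yields
$$\begin{aligned}\rho(v)&\le3\big[\mathbb Eu(X)+\mathbb E\|F(X+v)-F(X)\|^2+\mathbb Eu(X+v)\big]\\&\le3e\big[\mathbb E\,v^\top Qv+2\,\mathbb Eu(X)+2\eta\big]\le3e\,\mathbb E\big[v^\top Qv+2c\big].\qquad\square\end{aligned}$$

For a fixed shape, $v^\top Qv$ can be far larger than any distance observed. Adapting the shape removes this loss.

**Theorem 2.** *Let $\sigma\ge r\sqrt{2\ln(1/\eta)}$. For every $f$ and $x$, Algorithm 1 returns $\epsilon_2\ge\eta$ and $\hat v\in K$ such that, with probability at least $1-\alpha$,*
$$\rho^*\le\epsilon_2\le C\tau^2(\rho(\hat v)+\eta),$$
*where $C$ is an absolute constant. If $d$ satisfies the triangle inequality, $\tau^2$ can be replaced by $\tau$. The algorithm runs in polynomial time and makes $\tilde O((k^2+\tau^4)/\eta)$ evaluations of $f$, where $\tilde O$ hides powers of $\log(\tau/\alpha)$.*

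### 3.1 Computing the Shapes

Let $Q_n$ and $c_n$ be the results of the $n$th probe, and let $A_n=Q_1+\dots+Q_n$ with $A_0=0$. The shape $S_n$ approximately maximizes the concave function $\frac12\langle A_{n-1},S\rangle+\ln\det S$ over $\mathcal S$. Precisely, we require $S_n\in\mathcal S$, $S_n\succ0$ and
$$\big\langle\tfrac12A_{n-1}+S_n^{-1},\,S-S_n\big\rangle\le\eta\qquad\text{for all }S\in\mathcal S.\tag{2}$$
This rule stretches the simplex along directions that have looked steep. Along such a direction, either the outputs move far apart, which reveals an attack, or the fitted slope falls. The following lemma makes this precise (proof in Appendix B).

**Lemma 2.** *For every outcome of the probes, every $n$ and every $v\in K$,*
$$v^\top A_nv\le4k+4(c_1+\dots+c_n).$$

### 3.2 Certifying $\rho^*$

> **Algorithm 1: Certify and Attack**
>
> 1. Set $\ell=\lceil\log_2(4/\alpha)\rceil$ and $B=k+12\ell$.
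> 2. Make probes with shapes chosen by (2), until the first time $T$ at which $c_1+\dots+c_T\ge B$.
> 3. Perform step 2 independently $\ell$ times and keep the run with the smallest $T$. Set $\epsilon_2=60eB/T$.
> 4. Draw $O(\tau^4\ell)$ candidates. For each, pick $n\le T$ uniformly, draw fresh vectors $g_0,g_1$ of shape $S_n$, let $g$ be one of the two at random, and take $w=g/\lceil\|g\|_K\rceil$.
> 5. Estimate $\rho(w)+\eta$ within a factor of 2 for each candidate. Return $\epsilon_2$ and the candidate $\hat v$ with the largest estimate.

Since $T\le\lceil B/\eta\rceil$, we have $\epsilon_2\ge\eta$. To see that the certificate is valid, fix $v\in K$ and consider one run. Both $S_n$ and the event $\{T\ge n\}$ are determined by the first $n-1$ probes. Theorem 1 and Lemma 2 therefore give
$$\rho(v)\,\mathbb ET\le3e\,\mathbb E\sum_{n\le T}\big(v^\top Q_nv+2c_n\big)\le3e\big(4k+6(B+3)\big)\le30eB.$$
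Thus $\rho^*\,\mathbb ET\le30eB$. By Markov's inequality, each run has $60eB/T\ge\rho^*$ with probability at least $1/2$. Hence $\epsilon_2\ge\rho^*$ with probability at least $1-\alpha/4$. Appendix C analyzes the attack and completes the proof of Theorem 2.

**Corollary 1.** *For any $\sigma>0$, let $L=\lceil(r/\sigma)\sqrt{2\ln(1/\eta)}\rceil$. The guarantee of Theorem 2 can be achieved with $C$ replaced by $2CL^2e^L$.*

*Proof.* Run the algorithm on $K/L$ and $\mathcal S/L^2$, and multiply its certificate by $2L^2e^L$. Lemma 1(c) with $N=L$ shows that the product bounds $\rho^*$. $\square$

At a fixed ratio $r/\sigma$, as in [4], the extra factor is $\eta^{-o(1)}$ and does not depend on the dimension.

## 4 The Optimal Factor

From now on $K$ is the $\ell_2$ ball of radius $\epsilon_1$. The maximum defining $C_*$ is attained at a point $t_*\approx3.089$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $\gamma\in(0,1)$ and let $\sigma\ge C\epsilon_1/\sqrt{\gamma\eta}$. A black-box algorithm running in time $\operatorname{poly}(k,1/\eta,\log(1/\alpha))$ returns $\epsilon_2$ and $\hat v\in K$ such that, with probability at least $1-\alpha$,*
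$$\rho^*\le\epsilon_2\le(C_*+\gamma)\,\rho(\hat v)+\eta.$$
*Only the leading constant of the running time depends on $\gamma$.*

The proof, in Appendix D, approximates $\rho(v)$ by a positive mixture of waves $1-\cos\langle v,\xi\rangle$. Averaging a wave over $v\sim\mathcal N(0,S)$ gives $1-e^{-\xi^\top S\xi/2}$. This is concave in $S$, and at $S=vv^\top$ it loses at most the factor $C_*$. The main difficulty is that a Gaussian with a few large eigenvalues often leaves the ball. We handle those directions by a search of bounded depth.

The same constant is a barrier for all efficient algorithms (proof in Appendix E).

**Theorem 4.** *Fix $\gamma\in(0,1)$. The following hold at every noise level.*

*(a) There is an $\eta>0$ for which it is NP-hard to compute a number in $[\rho^*,(C_*-\gamma)\rho^*+\eta]$. This holds for explicitly given one-layer sinusoidal models under cosine distance.*

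*(b) Suppose two points of $M$ are at distance $d_0>0$. For every $n$, no algorithm making at most $n$ evaluations returns a number in $[\rho^*,(2-\gamma)\rho^*+\gamma d_0/4]$ with probability $2/3$ for every $f$.*

In the regime of Theorem 3, the threshold for the class of negative-type distances is therefore exactly $C_*$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For each nontrivial distance in the class, such as Jaccard distance, the black-box threshold lies between $2$ and $2.016$.

## 5 Relaxing the Negative-Type Requirement

If $d$ is within a factor $\kappa$ of a computable distance of negative type, we can run our algorithms on that distance and lose a further factor $\kappa$. For arbitrary metrics no constant factor is possible, even with unlimited computation and full access to the outputs (proof in Appendix F).

**Theorem 5.** *For all $k$, $n\ge2$, $\sigma$ and $\epsilon_1$, there is a finite family $M$ of finite subsets of $\mathbb R$, of Hausdorff diameter at most 1, with the following property. Suppose an algorithm makes at most $n$ evaluations and, for every $f:\mathbb R^k\to M$, returns $\epsilon_2\ge\rho^*$ with probability at least $0.9$. Then for some $f$ with $\rho^*=O(\sqrt{\ln n/k})$, it returns $\epsilon_2\ge1/2$ with probability at least $0.8$.*

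Two standard ways to compare sets thus behave very differently. Intersection over union can be certified within a constant factor, while Hausdorff distance, on sets of unrestricted size, requires exponentially many queries. In particular, no efficient method as general as center smoothing can avoid a loss of order $\sqrt{k/\log k}$.

## 6 Conclusion

Under distances of negative type, certificates and attacks for a noisy model can be brought within a constant factor of each other, whatever the model. For small $\ell_2$ perturbations the best efficient factor is $C_*$, and for general metrics the gap must grow with the dimension.

These results are theoretical, and we report no experiments. The constants are large, and $k^2$ evaluations are expensive for images. Our tightness guarantees concern $\rho^*$; an aggregate such as the mean or center of the outputs may move by less. We leave open whether fewer evaluations suffice, and whether $C_*$ can be reached at the noise level of Theorem 2.

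## A Proof of Lemma 1

Assume $v\ne0$. Put $t=\sqrt{2\ln(1/\eta)}$, $h=|v|/\sigma$ and $\Lambda=\Lambda(v)=e^{th}$. Let $z(y)=\langle y-x,v\rangle/(\sigma|v|)$, so that $z(X)$ is standard normal, and let $\mathcal E=\{z(X)\le t-h\}$.

We have $\mathbb P(\mathcal E^c)\le\Lambda\eta$. For $h\le t$ this follows from $e^{-(t-h)^2/2}\le\Lambda\eta$, and for $h>t$ it holds because $\Lambda\eta\ge1$.

For $s\in[0,1]$, the density of $X+sv$ relative to $X$ is $e^{shz-s^2h^2/2}$. It is at most $\Lambda$ wherever $z\le t$. On $\mathcal E$ we have $z(X+sv)\le t$, so every $q\ge0$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal E}\,q(X+sv)]\le\Lambda\,\mathbb Eq(X).$$
Taking $q=u$ and $s=1$ proves (a). For (b), use the bound 1 outside $\mathcal E$ and the bound $\int_0^1\|\partial_vF(X+sv)\|^2ds$ on $\mathcal E$.

For (c), the triangle inequality for $\sqrt D$ and Cauchy–Schwarz give
$$D(X,X+v)\le N\sum_{j=0}^{N-1}D\big(X+jv/N,\;X+(j+1)v/N\big).$$
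The leading $N$ is unnecessary if $d$ satisfies the triangle inequality. Apply (a) to each term, with $u(y)=D(y,y+v/N)$ and shift $jv/N$. $\square$

## B Proof of Lemma 2

Let $W_n=\max_{S\in\mathcal S}\{\frac12\langle A_n,S\rangle+\ln\det S\}$. By (1), the eigenvalues of $S_n^{1/2}Q_nS_n^{1/2}$ lie in $[0,1]$. Hence $P=S_n^{-1}-Q_n/2$ is positive definite. Since $-\ln(1-y/2)\le y$ on $[0,1]$,
$$-\ln\det P\le\ln\det S_n+\langle Q_n,S_n\rangle.$$
For $S\in\mathcal S$, condition (2) and the inequality $\ln\det(PS)\le\langle P,S\rangle-k$ give
$$\begin{aligned}\tfrac12\langle A_n,S\rangle+\ln\det S&\le\tfrac12\langle A_{n-1},S_n\rangle+\eta+k-\langle P,S\rangle+\ln\det S\\&\le\tfrac12\langle A_{n-1},S_n\rangle+\eta-\ln\det P\\&\le W_{n-1}+c_n.\end{aligned}$$
Thus $W_n\le W_0+\sum_{i\le n}c_i$. Let $S^\circ$ attain $W_0$. The choice $S=(vv^\top+S^\circ)/2$ shows that $W_n\ge\frac14v^\top A_nv+W_0-k\ln2$. Combining the two bounds proves the lemma. $\square$

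## C Proof of Theorem 2

Let $\bar c_n$ be the expectation of $c_n$ given the earlier probes of its run. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\frac13\sum_{i\le n}(c_i-2\bar c_i)\big)$ is a supermartingale. Optional stopping and Markov's inequality give
$$\mathbb P\Big[\sum_{n\le T}\bar c_n\le B/4\Big]\le e^{-B/6}\le e^{-2\ell}.$$
Take a union bound over the $\ell$ runs and recall Section 3.2. With probability at least $1-\alpha/2$, we have both $\epsilon_2\ge\rho^*$ and $\sum_{n\le T}\bar c_n\ge B/4$ in the kept run. Fix such an outcome.

Let $g$ and $w$ be drawn as in step 4. By (1), $\frac1T\sum_{n\le T}\bar c_n=2\,\mathbb E\rho(g)+\eta$. Put
$$Y=\rho(w)+\eta,\qquad\Gamma=\lceil\|g\|_K\rceil^2e^{|g|/r}\ge1.$$
Lemma 1(c) gives $\rho(g)\le\Gamma Y$, and so
$$\epsilon_2\le240e\,\big(2\,\mathbb E\rho(g)+\eta\big)\le2000\,\mathbb E[\Gamma Y].\tag{3}$$

We next bound $\Gamma$. A standard Gaussian vector $Z$ has independent length and direction, and $\mathbb E|Z|\ge\sqrt k/2$. Given the shape $S$, Jensen's inequality therefore gives
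$$\mathbb E\,\Theta(\|g\|)\le\mathbb E\,\Theta(2\|S^{1/2}Z\|)$$
for every norm and every increasing convex $\Theta$. By Fernique's inequality, a norm of a centered Gaussian vector exceeds $y$ times its mean with probability at most $2e^{-\Omega(y^2)}$. The two relevant means are at most $\tau$ and $r$. Hence $\mathbb E(1+\|g\|_K)^8=O(\tau^8)$ and $\mathbb Ee^{4|g|/r}=O(1)$. Cauchy–Schwarz gives $\bar\Gamma:=(\mathbb E\Gamma^2)^{1/2}=O(\tau^2)$.

Let $p=\mathbb P[Y\ge\epsilon_2/(4000\bar\Gamma)]$. Since $w\in K$, we have $Y\le2\epsilon_2$. By (3) and Cauchy–Schwarz,
$$\epsilon_2\le\epsilon_2/2+4000\,\epsilon_2\bar\Gamma\sqrt p.$$
Thus $p=\Omega(\tau^{-4})$. With probability at least $1-\alpha/4$, some candidate has $Y\ge\epsilon_2/(4000\bar\Gamma)$.

By the multiplicative Chernoff bound, $O(\log(\tau\ell/\alpha)/\eta)$ samples per candidate make all estimates in step 5 correct with probability at least $1-\alpha/4$. In that case $\rho(\hat v)+\eta\ge\epsilon_2/(16000\bar\Gamma)$, as required. If $d$ satisfies the triangle inequality, the square in $\Gamma$ can be dropped, which gives $\bar\Gamma=O(\tau)$.

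The probes use at most $\ell(k+2)\lceil B/\eta\rceil$ evaluations, and step 5 uses $\tilde O(\tau^4/\eta)$. $\square$

## D Proof of Theorem 3

Scale so that $\epsilon_1=1$. All implied constants below are absolute. After rescaling $\gamma$ and $\eta$, we may assume that $\gamma$ is small and $\sigma\ge1/\sqrt{\gamma\eta}$. It then suffices to find $\hat v\in K$ with
$$\rho^*\le(C_*+O(\gamma))\rho(\hat v)+O(\eta).\tag{4}$$
The certificate is the right side of (4), evaluated at an upper estimate of $\rho(\hat v)$ with error at most $\eta$.

### D.1 Reduction to a mixture of waves

Translate $\phi$ so that $\phi(x)=0$. Then $\|\phi\|\le1$ and $2\langle\phi(y),\phi(z)\rangle=D(x,y)+D(x,z)-D(y,z)$. Let $p$ be the density of $X$, and put $\Psi=\phi\sqrt p$. By Plancherel's theorem,
$$\psi(v):=\|\Psi(\cdot+v)-\Psi\|_{L_2}^2=\int(1-\cos\langle v,\xi\rangle)\,d\mu(\xi)$$
for a positive measure $\mu$ of mass at most 2. The function $\sqrt\psi$ is subadditive. Let $v^*$ maximize $\psi$ on $K$, and write $\psi^*=\psi(v^*)$.

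We have
$$\Psi(y+v)-\Psi(y)=(\phi(y+v)-\phi(y))\sqrt{p(y)}+\phi(y+v)\big(\sqrt{p(y+v)}-\sqrt{p(y)}\big).$$
The first term has squared $L_2$ norm $\rho(v)$. For $v\in K$, the second has squared norm at most $2(1-e^{-|v|^2/8\sigma^2})\le\gamma\eta$. So on $K$ each of $\rho$ and $\psi$ is at most $1+\gamma$ times the other, plus $2\eta$. It is enough to prove (4) for $\psi$.

We can estimate $\psi(v)=\chi(0)-\chi(v)$ for any $v\in\mathbb R^k$, because
$$\chi(v):=\int\cos\langle v,\xi\rangle\,d\mu=2e^{-|v|^2/8\sigma^2}\,\mathbb E\langle\phi(X+v/2),\phi(X-v/2)\rangle.\tag{5}$$

### D.2 A quadratic upper bound

For $a\in\mathbb R$, let $\bar a\in(-\pi,\pi]$ be its residue modulo $2\pi$. Define
$$\omega(a)=\cos^4(a/2)=\tfrac38+\tfrac12\cos a+\tfrac18\cos2a.$$
We have $\omega(a)=(1+\cos a)^2/4$, and $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. Hence
$$\max(0,\cos a)\le\omega(a)\le e^{-\bar a^2/2}.$$
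For all real $a,b,s$, the definition of $C_*$ and the tangent bound $e^{-y}\ge e^{-s}(1+s-y)$ give
$$\frac{1-\cos(a+b)}{C_*}\le1-e^{-(\bar a+b)^2/2}\le1-\omega(a)e^{-\bar ab-b^2/2}\le1-\omega(a)e^{-s}\big(1+s-\bar ab-\tfrac{b^2}2\big).\tag{6}$$

Given $m\in K$ and $S\succ0$, write $a=\langle m,\xi\rangle$ and $s=\frac12\xi^\top S\xi$. Define a number, a vector and a matrix by
$$G=\int(1-\omega(a)e^{-s})\,d\mu,\qquad u=\int\bar a\,\omega(a)e^{-s}\xi\,d\mu,\qquad H=\tfrac12\int\omega(a)e^{-s}\xi\xi^\top d\mu.$$
The function $G$ is concave in $S$, with gradient $H\succeq0$. Integrating (6) with $b=\langle w,\xi\rangle$ shows that, for every $w$,
$$\psi(m+w)\le C_*\big[G+\langle u,w\rangle+w^\top Hw-\langle H,S\rangle\big].\tag{7}$$
Since $ye^{-y}\le1-e^{-y}$, both $s\,\omega(a)e^{-s}$ and $\frac12\bar a^2\omega(a)e^{-s}$ are at most $1-\omega(a)e^{-s}$. Together with Cauchy–Schwarz, this gives
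$$\langle H,S\rangle\le G,\qquad\langle u,w\rangle^2\le4G\,w^\top Hw.\tag{8}$$

### D.3 Optimizing the covariance

Put $\kappa_0=\gamma e^{-1/\gamma}$ and $\theta=\gamma^2\kappa_0^2$. For $m\in K$, let $j=\lceil(1-|m|^2)/\theta\rceil+2$ and
$$\mathcal S_m=\big\{\tfrac\theta kI+S':\ 0\preceq S'\preceq\theta I,\ \operatorname{tr}S'\le j\theta\big\}.$$
Every $S\in\mathcal S_m$ satisfies $S\preceq2\theta I$ and $\operatorname{tr}S\le1-|m|^2+4\theta$.

On this set, $u$ and $H$ can be estimated to any inverse-polynomial accuracy in polynomial time. To see this, let $g\sim\mathcal N(0,S)$ and
$$\chi_S(v)=\mathbb E\chi(v+g)=\int\cos\langle v,\xi\rangle e^{-s}d\mu.$$
Gaussian integration by parts gives
$$\nabla\chi_S(v)=\mathbb E[\chi(v+g)S^{-1}g],\qquad\nabla^2\chi_S(v)=\mathbb E\big[\chi(v+g)(S^{-1}gg^\top S^{-1}-S^{-1})\big].$$
By (5) and $S\succeq\theta I/k$, both have unbiased estimators of polynomial variance. The function $\bar a\,\omega(a)$ is odd, periodic and twice continuously differentiable. It therefore equals $\sum_{n\ge1}\beta_n\sin na$ with $\beta_n=O(n^{-2})$. Thus
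$$H=-\tfrac3{16}\nabla^2\chi_S(0)-\tfrac14\nabla^2\chi_S(m)-\tfrac1{16}\nabla^2\chi_S(2m),\qquad u=-\sum_{n\ge1}\beta_n\nabla\chi_S(nm),$$
and the series can be truncated after polynomially many terms. Using medians of averages and a union bound, we may assume that all estimates made by the algorithm are accurate.

We can now find $S\in\mathcal S_m$ with
$$\max_{\tilde S\in\mathcal S_m}\langle H,\tilde S\rangle\le P:=\langle H,S\rangle+\eta\tag{9}$$
by Frank–Wolfe steps. Estimate $H$ within $\eta/100$ in operator norm, and let $\tilde S$ maximize the estimated linear function over $\mathcal S_m$. If the estimated gain over $S$ is at most $\eta/2$, then (9) holds. Otherwise $\langle H,\tilde S-S\rangle\ge\eta/4$.

The values of $s$ at the two ends of the segment $[S,\tilde S]$ differ by at most $\theta|\xi|^2/2$, which is at most $ks$ everywhere on the segment. So the second derivative of $G$ along it has magnitude at most $k^2\int s^2e^{-s}d\mu\le2k^2$. Moving a fraction $\eta/(8k^2)$ of the way to $\tilde S$ increases $G$ by at least $\eta^2/(64k^2)$. Since $0\le G\le2$, the process stops after $O(k^2/\eta^2)$ steps.

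### D.4 Searching for the mean

Build a tree of points $m\in K$, with root $0$ and depth $\lceil2/\theta^2\rceil$. At each node, compute $S$ satisfying (9), together with estimates $\tilde u$ and $\tilde H$ that have error at most $\eta$ in Euclidean and operator norm. Let $U$ be the span of $m$, $\tilde u$ and the top $j$ eigenvectors of $\tilde H$ (all of them if $j\ge k$). The children of $m$ form a $\theta/2$-net of $U\cap K$. Since $\dim U\le1/\theta+5$, the size of the tree is bounded in terms of $\gamma$ alone.

At a node, write $w=v^*-m=w_1+w_2$ with $w_1\in U$ and $w_2\perp U$. Call the node *good* if $|w_1|\le\theta$. If it is not good, the child $m'$ nearest to the projection $m+w_1$ of $v^*$ satisfies
$$|v^*-m'|^2\le|w_2|^2+\theta^2/4\le|v^*-m|^2-\tfrac34\theta^2.$$
The squared distance starts at $|v^*|^2\le1$, so the tree contains a good node.

Consider a good node. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, padded with zeros. By (9), $\theta(\lambda_1+\dots+\lambda_j)\le P$. Also,
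$$|w_2|^2\le1-|m+w_1|^2\le\min(1,\;1-|m|^2+2\theta)\le\min(1,j\theta).$$
The vector $w_2$ is orthogonal to $\tilde u$ and to the top $j$ eigenvectors of $\tilde H$. Using Weyl's inequality, we obtain
$$w_2^\top Hw_2\le(\lambda_{j+1}+2\eta)|w_2|^2\le P+2\eta,\qquad\langle u,w_2\rangle\le\eta.$$
For the other component, $|w_1|\le\theta\le\gamma^2$ and (8) give
$$w_1^\top Hw_1\le\theta^2\lambda_1\le\gamma^2P,\qquad\langle u,w_1\rangle\le2\gamma\sqrt{GP}.$$
Hence $w^\top Hw\le(1+\gamma)^2(P+2\eta)$. Substituting into (7) and using $P\le G+\eta$ yields
$$\psi^*\le(C_*+O(\gamma))\,G+O(\eta).\tag{10}$$

### D.5 Rounding into the ball

At a node $(m,S)$, draw $g\sim\mathcal N(0,S)$. Independently draw $\kappa$ with density $\gamma/\kappa$ on $[\kappa_0,\gamma]$. Set
$$V=(1-\kappa)m+(1-\gamma)g.$$
We claim that, for every real $a$,
$$\mathbb E\cos((1-\kappa)a)\le\omega(a)+3\gamma\min(1,a^2).\tag{11}$$
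If $|a|\le1$, this follows from $\cos((1-\kappa)a)\le\cos a+\gamma a^2$. If $|a|>1$, split the integral at $\kappa=1/|a|$. Below that point the cosine is at most $\omega(a)+\kappa|a|$, so this part contributes at most $\omega(a)+\gamma$. Above it the density is decreasing and at most $\gamma|a|$, while the integral of the cosine over any interval has magnitude at most $2/|a|$. By the second mean value theorem, this part contributes at most $2\gamma$. This proves (11).

Since $\min(1,a^2)\le7(1-\sin a/a)$,
$$\int\min(1,\langle m,\xi\rangle^2)\,d\mu\le7\int_0^1\psi(ym)\,dy\le7\psi^*.$$
The function $s\mapsto1-\omega(a)e^{-s}$ is nonnegative and concave on $[0,\infty)$. Therefore
$$\mathbb E\psi(V)=\int\Big(1-\mathbb E\cos((1-\kappa)a)\,e^{-(1-\gamma)^2s}\Big)d\mu\ge(1-\gamma)^2G-21\gamma\psi^*.\tag{12}$$

It remains to discard samples outside $K$. Conditionally on $\kappa$,
$$\mathbb E|V|^2\le(1-\kappa_0)^2(1+4\theta)\le1-\kappa_0,\qquad\operatorname{Var}|V|^2\le4m^\top Sm+2\operatorname{tr}S^2\le16\theta.$$
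So $\mathbb E|V|^4\le2$, and Chebyshev's inequality gives $\mathbb P[|V|>1]\le16\gamma^2$. When $|V|>1$, subadditivity gives $\psi(V)\le\lceil|V|\rceil^2\psi^*\le4|V|^2\psi^*$. By Cauchy–Schwarz,
$$\mathbb E[\psi(V);\,|V|>1]=O(\gamma)\psi^*.$$

Let $V'=V$ if $V\in K$, and $V'=0$ otherwise. At a good node, (10) and (12) now give
$$\mathbb E\psi(V')\ge(1/C_*-O(\gamma))\psi^*-O(\eta).$$
Since $0\le\psi(V')\le\psi^*$, a sample has value at least $\mathbb E\psi(V')-\gamma\psi^*$ with probability at least $\gamma$. Draw $O(\gamma^{-1}\log(1/\alpha))$ samples at every node, estimate $\psi$ at each within $\eta$, and let $\hat v$ be the best. With the required probability, $\hat v$ satisfies (4) for $\psi$. $\square$

## E Proof of Theorem 4

**Part (a).** We use the following result of Briët, Regev and Saket [20]. It is their Theorem 2.1 together with Lemma 3.3 and the vector constructed in Lemma 3.2, applied over the reals to the identity map $\ell_2^n\to\ell_4^n$.

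> For every $\zeta>0$ there is an integer $n$ for which the following problem is NP-hard. The input is a finite set $I$ and a linear subspace $\mathcal H\subseteq(\mathbb R^n)^I$, with the Euclidean norm $\|a\|^2=\mathbb E_{i\in I}|a_i|^2$. Distinguish between two cases.
>
> YES: for some $a\in\mathcal H$, every $a_i$ is a standard basis vector.
>
> NO: $\mathbb E_i\|a_i\|_4\le\zeta\|a\|$ for all $a\in\mathcal H$.

Take $\mathcal H$ as the input space and set $\epsilon_1=t_*$. Let $f(a)$ be the unit vector proportional to
$$\big(\cos\langle a_i,z\rangle,\ \sin\langle a_i,z\rangle\big)_{i\in I,\ z\in\{\pm1\}^n}.$$
This model has polynomial size because $n$ is a constant. Use the cosine distance $d(y,y')=(1-\langle y,y'\rangle)/2$. For every $x$ and $\sigma$,
$$2\rho(a)=1-\mathbb E_i\prod_{j=1}^n\cos a_i(j).$$

In the YES case, scaling the promised vector by $t_*$ gives $2\rho^*\ge1-\cos t_*$.

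In the NO case, let $\|a\|\le t_*$ and $\zeta\le1$. By Markov's inequality, all but a $t_*\sqrt\zeta$ fraction of the indices satisfy $\|a_i\|_\infty\le\sqrt\zeta$. For these indices the product is at least $e^{-(1+\zeta)|a_i|^2/2}$, because $-\ln\cos y\le(1+y^2)y^2/2$ for $|y|\le1$. Jensen's inequality gives
$$2\rho^*\le2t_*\sqrt\zeta+1-e^{-(1+\zeta)t_*^2/2}.$$
The ratio between the YES and NO bounds tends to $C_*$ as $\zeta\to0$. For small enough constants $\zeta$ and $\eta$, any number in the stated interval distinguishes the two cases.

**Part (b).** Take $x=0$ and $\epsilon_1=1$, and identify the two points with the bits 0 and 1. Let $\zeta=\gamma/20$, and choose an integer $W$ with $\mathbb P[|X_1|>W-2]\le\zeta/2$. For a large even $N$ and a bit sequence $(b_j)_{j\in\mathbb Z}$, set $f(y)=b_{\lfloor Ny_1\rfloor}$ if $|y_1|<W$, and $f(y)=0$ otherwise. We compare two distributions on sequences.

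In the first, the bits are independent and uniform. Put $p_j=\mathbb P[\lfloor NX_1\rfloor=j]$ and $R_i=\sum_jp_j\mathbf 1[b_j\ne b_{j+i}]$. We have $\mathbb ER_i\le1/2$ and $\sum_jp_j^2=O(1/N)$. McDiarmid's inequality shows that, with probability $1-o(1)$ as $N\to\infty$, all $R_i$ with $|i|\le N+1$ are at most $1/2+o(1)$.

Making the law of $X_1$ uniform within each cell changes it by $o(1)$ in total variation. After this change, and ignoring the cutoff at $W$, each $\rho(v)/d_0$ is a convex combination of two consecutive $R_i$. Hence $\rho^*\le d_0(1/2+\zeta)$ with probability $1-o(1)$.

In the second distribution, choose an integer $P$ uniformly from $(N/2,N]$, and choose the bits uniformly subject to $b_{j+P}\ne b_j$ for all $j$. The shift $Pe_1/N$ shows that $\rho^*\ge d_0(1-\zeta)$.

The permitted answers in the two cases are disjoint. Now fix the algorithm's random choices and a transcript of at most $n$ queries and answers. If $P$ divides no nonzero difference of queried indices, the transcript has the same probability in both cases. Each difference is at most $2WN$, so it has at most $4W$ divisors in $(N/2,N]$. The two transcript distributions are therefore within $8Wn^2/N=o(1)$ in total variation. No algorithm can succeed with probability $2/3$ on both. $\square$

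## F Proof of Theorem 5

Take $x=0$ and $\epsilon_1=1$. Choose a cube that contains the unit ball around $X$ with probability at least $0.9$. Let $\pi$ project onto this cube and then round to a finite grid $A$, with rounding error at most $0.1$.

Put $\beta=\sqrt{2\ln(10n^2)/k}$. For $u\in\{\pm1/\sqrt k\}^k$, define metrics on $A$ by
$$d_0(y,z)=\min(1,\beta|y-z|),\qquad d_u(y,z)=\max\big(d_0(y,z),\ \min(1,|\langle u,y-z\rangle|)\big).$$
Let $M_0$ be the disjoint union of these spaces, with distance 1 between different copies. Denote the inclusions by $\iota_0$ and $\iota_u$.

Solecki's theorem [21] states that every finite metric space $M_0$ lies in a finite metric space $M$ such that every isometry between subsets of $M_0$ extends to an isometry of $M$. Truncating distances at 1 preserves this property. List the points of $M$ as $z_1,z_2,\dots$. The map $z\mapsto\{3i+d(z,z_i)\}_i$ realizes $M$ isometrically as a family of finite subsets of $\mathbb R$ under Hausdorff distance.

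Let $T$ be a uniformly random isometry of $M$, and consider the models
$$f_0=T\circ\iota_0\circ\pi,\qquad f_u=T\circ\iota_u\circ\pi.$$
For $f_0$ we have $\rho^*\le1.2\beta$. For $f_u$ we have $\rho^*\ge\rho(u)\ge0.9\cdot0.8>1/2$.

Fix the algorithm's random choices and a transcript, with rounded queries $y_i$. Suppose that $d_u$ and $d_0$ agree on these points. Then some isometry of $M$ sends each $\iota_0(y_i)$ to $\iota_u(y_i)$. Since $T$ is uniform on a group, the transcript has the same probability under $f_0$ and $f_u$.

For uniform $u$, Hoeffding's inequality gives
$$\mathbb P\big[|\langle u,y_i-y_j\rangle|>\beta|y_i-y_j|\big]\le2e^{-k\beta^2/2}=\frac1{5n^2}.$$
So the metrics agree on all pairs with probability at least $0.9$. Every transcript is thus at least $0.9$ times as likely under a random $f_u$ as under $f_0$.

The algorithm returns $\epsilon_2<1/2$ with probability at most $0.1$ on each $f_u$. It therefore does so with probability at most $1/9$ on the random model $f_0$. Fixing a suitable $T$ gives the required model. $\square$
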